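# Robust Routing in Time Sublinear in the Number of Alternates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinop, Fawcett, Gollapudi and Kollias generate $\ell$ alternate routes in an $n$-node road network by repeatedly removing a widest path from an electrical flow. This takes $O(n\ell)$ time. We give a polynomially faster deterministic algorithm for the same rule, on bounded-degree graphs with a recursive partition in which pieces of size $r$ have $O(r^\gamma)$ boundary nodes, for $\gamma<1/2$. If paths carrying less than an inverse polynomial amount of flow are ignored, it decomposes the flow in $\widetilde O(n\ell^{2\gamma})$ time plus the total length of the extracted paths. For $\gamma\ge1/3$ the second term can be dropped by returning the paths in compressed form. At the road network exponent $\gamma=1/3$, a query takes $\widetilde O(n\ell^{2/3})$ time after near-linear preprocessing. Under the combinatorial clique hypothesis, the exponent $2\gamma$ is optimal for combinatorial algorithms whenever $1/\gamma$ is an integer and preprocessing time is counted.

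## CCS CONCEPTS

• **Theory of computation** → **Network flows**; **Dynamic graph algorithms**.

## KEYWORDS

alternate routes, electrical flows, flow decomposition, separators

## 1 INTRODUCTION

A navigation system that knows only one route has nothing to offer when a road on that route closes. It is therefore useful to compute many routes that are short and do not all depend on the same roads.

Sinop et al. [14] obtain such routes by treating roads as resistors and sending a unit of current from the source to the destination. They extract $2\ell$ paths from this flow, each time taking one whose smallest remaining flow is as large as possible, and return the $\ell$ cheapest. Suppose the graph is split into $k$ balanced components, each cutting $O((n/k)^\gamma)$ edges. Their main theorem bounds the query time by $O(n^{1+\gamma}k^{-\gamma}+n\ell)$. For the best $k$, both the query time and the stored data are $O(n\ell)$.

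That bound is optimal in the sense that $\ell$ paths can contain $\Theta(n\ell)$ edges. However, their algorithm may search the whole graph for each path, however short the path is. This leaves open how long it takes to *find* the alternates, as opposed to printing them.

### 1.1 Our Contributions

We assume bounded degree, as the analysis in [14] does, and we use a recursive version of their partition. In this summary, paths carrying less than $n^{-c}$ flow are ignored, for any fixed $c$. Theorem 1 gives the dependence on precision in general.

- **A faster algorithm for the same rule.** For $1/3\le\gamma\le1/2$, we find the paths and their costs in $O(n\ell^{2\gamma}\log^2n)$ time, given the flow. Any path can then be listed in time linear in its length. For smaller $\gamma$ the same bound holds with the total length of the extracted paths added (Theorem 1). At $\gamma=1/3$, the query time falls from $O(n\ell)$ to $\widetilde O(n\ell^{2/3})$, with $O(n)$ stored data.
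- **A matching conditional lower bound.** If $1/\gamma\ge2$ is an integer, a combinatorial algorithm with a smaller exponent of $\ell$, preprocessing included, would refute the combinatorial clique hypothesis (Theorem 3). In this sense $2/3$ is the right exponent at $\gamma=1/3$, and the original exponent $1$ is right at $\gamma=1/2$.

We also obtain a smaller improvement from exactly the one-level partition of [14] (Corollary 2). Finally, for $\gamma<1/2$, sampling the paths instead of choosing them greedily gives sublinear query time whenever the output is sublinear (Theorem 2). All results are theoretical, and we report no experiments.

### 1.2 Related Work

*1.2.1 Alternates.* The rule of [14] is known elsewhere as greedy-width or greedy-weight flow decomposition [2, 17]. Its standard implementation uses one linear-time dynamic program per path. We know of no earlier bound below $O(n\ell)$ for the graphs considered here. Searching an overlay of boundary-to-boundary tables is standard in route planning [3]. Our difficulty is that each extracted path changes the tables.

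*1.2.2 Electrical Flows.* Later work on robust routing speeds up the linear algebra, using labels [10] or Lanczos iterations [18]. Goranci, Henzinger and Peng [4] maintain approximate effective resistances on separable graphs. Our preprocessing is classical nested dissection [11], evaluated lazily as in sparse vector methods [16], and we claim no novelty for it. Theorem 2 combines it with the electric walk studied by Kelner and Maymounkov [8].

*1.2.3 Dynamic Reachability.* Our tables adapt King's idea [9] of keeping deletion-only search trees around each insertion. Roditty [13] developed this idea further, and the deletion routine for acyclic graphs is Italiano's [5]. We run these structures on compressed graphs along a separator hierarchy. For dynamic reachability in the more restricted planar and minor-free classes, see [7]. Our lower bound builds on the approach of Jin and Xu [6], who reduce 4-clique detection to dynamic reachability. Our input is static, so we must force the greedy rule to perform the updates itself while keeping the separators small.

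## 2 PRELIMINARIES

Throughout, $G=(V,E)$ is a connected graph of bounded degree with $n$ nodes, $m=\Theta(n)$ edges and positive weights $w$. The *cost* of a path is its total weight, and its *length* is its number of edges. Arithmetic operations take unit time, and $\widetilde O$ hides powers of $\log n$.

**Flows.** Let $L$ be the Laplacian with conductances $1/w_e$, and let $L\varphi=\chi_s-\chi_t$. Orient each edge $e=(u,v)$ from higher to lower potential. The electrical flow is $f_e=(\varphi_u-\varphi_v)/w_e$. The edges with positive flow form a directed acyclic graph, and all paths below are directed paths in it.

**Greedy Decomposition.** Start with residuals $y=f$. The *width* of a path is its smallest residual. In round $i$, choose an $s$–$t$ path $\pi_i$ of maximum width $\tau_i$, breaking ties arbitrarily, and subtract $\tau_i$ along it. Stop after $2\ell$ rounds, or when no path has positive width. The *alternates* are the $\ell$ cheapest extracted paths, or all of them if there are fewer. This is Algorithm 3 of [14]. Each round exhausts an edge, so we may assume $\ell\le m$. We write $H$ for the total length of the extracted paths.

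**Precision.** Let $\tau_{\rm last}$ be the last width extracted, and define
$$\Lambda=2+\log_2(\tau_1/\tau_{\rm last}).$$
With a *cutoff* $n^{-c}$, the process also stops once the maximum width is below $n^{-c}$. Then $\Lambda=O(\log n)$, and less than $mn^{-c}$ flow remains when the cutoff is reached. The implementation in [14] similarly discards flows below $10^{-7}$.

## 3 ALGORITHM FOR FASTER ROBUST ROUTING

The algorithm has three ingredients. First, it replaces widest-path computations by reachability among the edges above a falling threshold, which each edge crosses only $O(\Lambda)$ times. Second, it handles each crossing in time quadratic in a separator size. Third, it postpones subtraction on edges far above the threshold, so that long paths need not be traversed.

### 3.1 Partitioning the Graph

For $Q\subseteq E$, let $\partial Q$ be the set of nodes incident both to an edge in $Q$ and to an edge outside $Q$. Fix $0<\gamma\le1/2$. A *$\gamma$-hierarchy* is a binary tree of edge sets, called *pieces*, with two properties:

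- The root is $E$ and the leaves are single edges. The two children of a piece partition it, and their sizes differ by at most one.
- Every piece satisfies $|\partial Q|=O(|Q|^\gamma)$.

This asks for the balance and cut conditions of [14] at every scale. As in [14], the partition is part of the input. It can be built from separators by the balancing argument of Bhatt and Leighton [1], which we recall in Appendix A.1.

**LEMMA 1.** *Suppose every subgraph of $G$ with $g$ edges has a balanced separator of size $O(g^\gamma)$ that can be found in $\widetilde O(g)$ time. Then a $\gamma$-hierarchy can be built in $\widetilde O(n)$ time.*

We may add a constant number of special nodes to the boundary of every piece they touch. With or without them, if $Q'\subseteq Q$ and a node of $\partial Q$ touches $Q'$, then that node belongs to $\partial Q'$.

### 3.2 Preprocessing

We store Schur complements along the hierarchy. The following lemma is proved in Appendix A.1.

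**LEMMA 2.** *Let $\gamma<1/2$. Given a $\gamma$-hierarchy, a structure of size $O(n)$ can be built in $O(n^{\max(1,3\gamma)}\log n)$ time. For any $s,t$, it returns the exact electrical flow on any $U\ge1$ distinct, adaptively chosen edges in total time $O(n^{2\gamma}U^{1-2\gamma})$. In particular, it returns the whole flow in $O(n)$ time.*

One can instead skip this step and compute approximate potentials with a near-linear Laplacian solver [15]. Our greedy decomposition uses only that the input values are nonnegative and that their support is acyclic.

### 3.3 Reachability Tables

Fix a query and make $s,t$ special nodes. Fix an integer $1\le r\le m$. A piece is *small* if it has at most $r$ edges. The maximal small pieces are the *top pieces*, and there are $O(n/r)$ of them.

Each edge is either *active* or *inactive*, and initially all are inactive. For each small piece $Q$, we want a table $T(Q)$ of the pairs $(a,b)$ of boundary nodes joined by a nonempty active path inside $Q$.

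**LEMMA 3.** *The tables can be maintained deterministically, under any sequence of activations and deactivations with $A$ activations, in total time $O(n\log n+Ar^{2\gamma})$. A path for any table entry can be reported in time linear in its length.*

**PROOF.** *The structure.* When $x=(u,v)$ is activated, create a record $(Q,x)$ for every small piece $Q$ containing $x$. The *side pieces* of this record are the pieces hanging off the tree path from $\{x\}$ to $Q$. They partition $Q\setminus\{x\}$.

The record holds a *skeleton* graph. Its nodes are $u$, $v$ and the boundary nodes of the side pieces. For each side piece $Q'$ and each pair $(a,b)$ currently in $T(Q')$, it has an arc $a\to b$ labelled $Q'$. The sizes of the side pieces decrease geometrically, so the skeleton has $O(|Q|^\gamma)$ nodes and $O(|Q|^{2\gamma})$ arcs. It is acyclic because every arc decreases the potential.

When a pair leaves $T(Q')$, we delete all arcs copied from it, using a list stored with the pair. Arcs are never added to an existing skeleton.

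The record maintains the set In of skeleton nodes that reach $u$ and the set Out of nodes reachable from $v$, with $u\in{\rm In}$ and $v\in{\rm Out}$. Each node keeps a list of its arcs into In. When the list of a node other than $u$ becomes empty, that node leaves In, and its incoming arcs leave their lists. By acyclicity, this maintains In exactly. Out is symmetric.

For each $a\in{\rm In}\cap\partial Q$ and $b\in{\rm Out}\cap\partial Q$, we keep $x$ in a doubly linked *witness list* for $(Q,a,b)$. The stored table $T(Q)$ consists of the pairs with nonempty witness lists. To deactivate an edge, discard its records and their witness entries, and propagate the resulting deletions up the hierarchy.

*Correctness.* We use induction on the operations and, within an operation, on the height of $Q$. Every surviving skeleton arc represents an active path in a side piece. Hence a witness for $(a,b)$ yields an active path in $Q$.

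Conversely, let $\pi$ be a nonempty active path in $Q$ between boundary nodes $a,b$. Let $x$ be its most recently activated edge. Split the rest of $\pi$ into maximal runs lying in a single side piece of $(Q,x)$. The endpoints of each run are boundary nodes of its side piece. Every run has been active continuously since $x$ was activated. Its arc was therefore put in the skeleton and has never been deleted. Thus $a\in{\rm In}$ and $b\in{\rm Out}$, and $x$ is a witness.

*Time.* Allocating the empty tables takes $O(n\log n)$ time. Every skeleton arc and witness entry is created once and removed at most once, with constant work. A record therefore costs $O(|Q|^{2\gamma})$ over its lifetime. Summing over the small pieces containing $x$ gives $O(r^{2\gamma})$ per activation.

*Reporting.* REPORT$(Q,a,b)$ picks a witness $x=(u,v)$. It follows the In lists from $a$ to $u$, and the Out lists backwards from $b$ to $v$. It expands each arc recursively in its side piece and places $x$ between the two halves. The result is a walk in an acyclic graph, hence a path. Each call contributes one edge of its own, and each traversed arc starts one call. The time is therefore linear in the length. ∎

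### 3.4 Algorithm

The *overlay* is the graph whose arcs are the table entries of the top pieces. These tables have total size $O(nr^{2\gamma-1})$. Splitting a path into runs shows that $s$ reaches $t$ in the overlay exactly when an active $s$–$t$ path exists.

**Algorithm 1: EXTRACT-PATHS$(f,s,t,\ell,r)$**

```
y ← f; θ ← ∞
Put all edges with y > 0 in a max-heap. All edges are inactive.
for i = 1, ..., 2ℓ:
    Z ← overlay nodes reachable from s
    while t is not in Z:
        if the heap is empty or its maximum is below the cutoff: stop
        e ← pop the heap; θ ← y(e)
        activate e and extend Z
    π_i ← an overlay path from s to t, expanded by REPORT
    τ_i ← θ
    for each edge e of π_i:
        y(e) ← y(e) − θ
        if y(e) < θ: deactivate e, and push it if y(e) > 0
```

**LEMMA 4.** *Algorithm 1 computes a greedy decomposition and activates each edge at most $\Lambda+1$ times. It runs in time*
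$$O\big(n\Lambda(r^{2\gamma}+\log n)+\ell nr^{2\gamma-1}+H\big).\tag{1}$$
*The term $H$ arises only from reporting paths and subtracting along them.*

**PROOF.** We maintain three invariants:

1. Active edges have $y_e\ge\theta$.
2. Inactive edges have $y_e\le\theta$.
3. No $s$–$t$ path has width greater than $\theta$.

By the second, $\theta$ never increases. When $e$ is popped, every $s$–$t$ path contains an inactive edge and so has width at most $y_e$. Setting $\theta=y_e$ thus preserves all three invariants, as does the subtraction step. By the first and third, any active $s$–$t$ path has width exactly $\theta$ and is widest. The same reasoning justifies the stopping test.

An edge is deactivated only if $y_e-\theta<\theta$. Its new residual is then less than $\tau_1$, and also less than half its old residual. At its $h$-th activation, for $h\ge2$, its residual is therefore less than $\tau_1/2^{h-2}$. If that round ends with a path, the residual is at least $\tau_{\rm last}$, so $h\le\Lambda$. A final unsuccessful round adds at most one activation.

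By Lemma 3, the tables and the heap cost $O(n\Lambda(r^{2\gamma}+\log n))$. During the search in one round, the overlay only gains arcs. After an activation, we rescan the affected top table in $O(r^{2\gamma})$ time and resume the search. Apart from these rescans, each table row is read at most once per round, which costs $O(nr^{2\gamma-1})$. Reporting and subtraction cost $O(H)$ in total. ∎

### 3.5 Postponing Subtractions

The term $H$ can be as large as $n\ell$. We now remove it. A *segment* is either an edge or the concatenation of two earlier segments, stored as two pointers and a cost. A *compressed path* is a list of segments. It can be expanded in time linear in the length of the path it represents.

**LEMMA 5.** *Let $1/3\le\gamma\le1/2$, and let $q\ge1$ be an integer. If the paths are returned in compressed form, the term $H$ in (1) can be replaced by*
$$n\Lambda q\,r^\gamma+(\ell/q+\Lambda)\,nr^{3\gamma-1}\log(2r).$$

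**PROOF.** Group the rounds into *epochs*, and let $\sigma$ denote the first width in the current epoch. Just after determining $\tau_i$, start a new epoch if $i=1$, if the current epoch already has $q$ rounds, or if $\tau_i<\sigma/2$. There are $O(\ell/q+\Lambda)$ epochs.

An edge is *heavy* for an epoch if $y_e\ge(q+1)\sigma$ at its start, and *light* otherwise. A heavy edge starts active and keeps residual at least $\sigma\ge\theta$ throughout the epoch. It is never deactivated, so its exact residual is not needed until the epoch ends.

*Building segments.* At the start of an epoch, process the small pieces bottom-up. For every pair of nodes in $\partial Q$ joined by a nonempty heavy path in $Q$, we create a segment representing one such path. This is immediate for leaves.

For an internal piece, the heavy pairs of its two children form a graph with $O(|Q|^{2\gamma})$ arcs. Search this graph from every node of $\partial Q$, creating at most one concatenation per search tree arc. This takes $O(|Q|^{3\gamma})$ time. Since $3\gamma\ge1$, each level costs $O(nr^{3\gamma-1})$, and there are $O(\log(2r))$ levels.

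*Using segments.* REPORT$(Q,a,b)$ now returns the stored segment if there is one. Otherwise it proceeds as before, and we call it *expanding*. To subtract $\tau_i$ from a stored segment, add $\tau_i$ to a counter on that segment. Edges returned individually are updated directly. This includes all light edges, and only light edges are tested for deactivation.

When the epoch ends, push the counters down to the edges in reverse order of segment creation. This costs no more than building the segments. All segments are kept for the output.

*Cost of reporting.* An expanding call on $Q$ traverses $O(|Q|^\gamma)$ skeleton arcs. Its path contains a light edge, since otherwise a stored segment would exist. Charge the work of this call, including its non-expanding child calls, to such an edge.

The calls whose paths contain a given edge of $\pi_i$ are nested, and their pieces shrink geometrically. Each occurrence of a light edge is therefore charged $O(r^\gamma)$. Non-expanding calls made directly on overlay arcs are covered by the cost of the overlay search.

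It remains to count light occurrences. Consider the rounds with widths in $(\rho/2,\rho]$. In these rounds $\sigma\le2\rho$. When an edge first occurs as a light edge in one of them, its residual is below $2(q+1)\rho$. Each use subtracts more than $\rho/2$, so it has at most $4(q+1)$ light occurrences in these rounds. At most $\Lambda$ such intervals cover all widths. The total charge is $O(n\Lambda q\,r^\gamma)$. ∎

### 3.6 Alternate Generation

Choosing $r$ and $q$ gives our main result.

**THEOREM 1.** *Let $G$ have bounded degree and a given $\gamma$-hierarchy, where $0<\gamma\le1/2$. Given the electrical flow from $s$ to $t$, a greedy decomposition and its $\ell$ alternates can be computed deterministically as follows.*

*(a) For every such $\gamma$, the paths can be listed explicitly in time $O(\Lambda\,n\ell^{2\gamma}\log n+H)$.*

*(b) For $\gamma\ge1/3$, the paths can be returned in compressed form, with their widths and costs, in time $O(\Lambda\,n\ell^{2\gamma}\log n)$.*

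**COROLLARY 1.** *Given a bounded-degree graph with a $1/3$-hierarchy, preprocessing takes $O(n\log n)$ time and stores $O(n)$ words, independently of $\ell$. With cutoff $n^{-c}$, a query finds the $\ell$ alternates in $O(n\ell^{2/3}\log^2n)$ time. Each can then be listed in time linear in its length.*

**PROOF OF THEOREM 1.** Set $r=\ell$. Then $\ell nr^{2\gamma-1}=n\ell^{2\gamma}$, and Lemma 4 gives (a). For (b), also set $q=\lceil\ell^\gamma\rceil$. The terms of Lemma 5 satisfy
$$qr^\gamma=O(\ell^{2\gamma}),\qquad (\ell/q)\,r^{3\gamma-1}\le\ell^{2\gamma},\qquad r^{3\gamma-1}\le\ell^{2\gamma}.$$
The cost of a compressed path is the sum of its segment costs. Sorting by cost then selects the alternates in $O(\ell\log\ell)$ time. ∎

Corollary 1 follows by adding Lemma 2. The temporary memory of a query is bounded by its running time, and can exceed $O(n)$.

A weaker improvement needs no hierarchy at all.

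**COROLLARY 2.** *Let $r=\lceil\ell^{1/(2-2\gamma)}\rceil$. Suppose $G$ has bounded degree and a given partition into components of $\Theta(r)$ nodes, each cutting $O(r^\gamma)$ edges. Given the flow, the alternates can be listed in time $O(\Lambda\,n\ell^{1/(2-2\gamma)}\log n+H)$. For $\gamma=1/3$, the exponent of $\ell$ is $3/4$.*

**PROOF.** Assign each edge to the component of one endpoint. This gives $O(n/r)$ top pieces, each with $O(r)$ edges and $O(r^\gamma)$ boundary nodes. Make the individual edges the children of their top piece. The proof of Lemma 3 applies with records of size $O(r)$. Bound (1) becomes $O(n\Lambda(r+\log n)+\ell nr^{2\gamma-1}+H)$, and $\ell r^{2\gamma-1}\le r$. ∎

With this partition, Lemma 3 of [14] supplies the flow in $O(nr^\gamma)$ query time, which is within the bound.

### 3.7 Sampling Alternates

If any decomposition of the flow is acceptable, a query need not examine the whole graph.

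**THEOREM 2.** *Let $\gamma<1/2$. After the preprocessing of Lemma 2, one can sample $\ell$ independent $s$–$t$ paths, each containing every edge $e$ with probability exactly $f_e$. If their total length is $H'$, the time is $O(n^{2\gamma}(H')^{1-2\gamma}+H')$.*

**PROOF.** Start at $s$, and repeatedly choose an outgoing edge with probability proportional to its flow [8]. By induction in topological order, each node is visited with probability equal to the flow through it. Each edge $e$ is therefore used with probability $f_e$. By bounded degree, the walks need the flow on $O(H')$ edges. Apply Lemma 2 and cache the answers. ∎

## 4 LOWER BOUND

The *combinatorial clique hypothesis* [6, Hypothesis 1.1] states that, for fixed $\kappa\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $\kappa$-clique in an $N$-node graph in $O(N^{\kappa-\varepsilon})$ time. As usual, "combinatorial" informally excludes fast matrix multiplication. Our algorithms do not use it. The following reduction is unconditional.

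**THEOREM 3.** *Fix integers $k\ge2$ and $j\ge0$, and let $\gamma=1/k$ and $\kappa=k+j+2$. From an $N$-node graph $F$, one can construct in $\widetilde O(N^{k+j})$ time a bounded-degree instance with*
$$n=\Theta(N^{k+j}),\qquad \ell=\Theta(N^k),\qquad \Lambda=O(\log n),$$
*together with its electrical flow and a $\gamma$-hierarchy. Under every tie-breaking rule, the cost of the cheapest alternate determines whether $F$ has a $\kappa$-clique. If it has none, then $H=O(n\log n)$.*

**COROLLARY 3.** *Let $1/\gamma\ge2$ be an integer. Under the hypothesis, no combinatorial algorithm computes the alternates in total time $\widetilde O(n\ell^{2\gamma-\varepsilon}+H)$, preprocessing included, for any $\varepsilon>0$. This holds even if the flow and hierarchy are supplied and $\Lambda=O(\log n)$.*

Indeed, run such an algorithm for the time allowed when $H=O(n\log n)$, and report a clique if it overruns. This detects cliques in $\widetilde O(N^{\kappa-k\varepsilon}+N^{\kappa-2})$ time. Taking $j$ large makes $\ell$ an arbitrarily small power of $n$.

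### 4.1 Setup

Assume $N$ is even, adding an isolated node if necessary. We use $N^{k-1}$ *phases* and $J=N^j$ *blocks*. Identify the pairs $(p,i)$ of a phase and a block with the $(\kappa-3)$-tuples of nodes of $F$. Let $M_{p,i}$ be the common neighborhood of the tuple if it forms a $(\kappa-3)$-clique, and empty otherwise. Then $F$ has a $\kappa$-clique exactly when some $M_{p,i}$ contains a triangle.

We first build an acyclic flow with integer values and unbounded degrees. It has nodes $s=c_0,c_1,\dots,c_J=t$, and nodes $\alpha_z,\beta_z$ for each node $z$ of $F$.

**Switches.** A switch has an entry node and an exit node. For each $z$ there is a *source switch* from $s$ to $\alpha_z$ and a *sink switch* from $\beta_z$ to $t$. For each block $i$, layer $\lambda\in\{1,2,3\}$ and node $z$, there is a *mask switch* $(i,\lambda,z)$ with a new entry and exit.

**Wires.** Add an arc, called a wire, from $\alpha_z$ to the entry of each $(i,1,z)$. For each block $i$ and each ordered pair $z,z'$ adjacent in $F$, add wires

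- from the exit of $(i,1,z)$ to the entry of $(i,2,z')$;
- from the exit of $(i,2,z)$ to the entry of $(i,3,z')$;
- from the exit of $(i,3,z)$ to $\beta_{z'}$.

**Gates.** Each switch has one gate per phase, which is an arc between two new nodes. Wires lead from the switch's entry to the gate's tail, and from the gate's head to the switch's exit. For the phase-$p$ gate of $(i,\lambda,z)$, omit these two wires if $z\notin M_{p,i}$.

**Timers.** Each source gate has a timer arc from its head to $t$. Each sink gate has one from $s$ to its tail. Each mask gate in block $i$ has one from $c_{i-1}$ to its tail and one from its head to $c_i$.

**Values.** List the following events, phase by phase. Each refers only to gates of its own phase.

1. One event opens all mask gates.
2. For each $z$ in turn, one event opens both the source and sink gates of $z$. The next closes that source gate, and the next closes that sink gate.
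3. For each $(\lambda,z)$ in turn, one event closes the gates of $(i,\lambda,z)$ in all blocks $i$.

There are $5N^k$ closing events, and we set $2\ell=5N^k$. Let $K$ be one more than the total number of events. The $h$-th event has value $2K-h$, which lies strictly between $K$ and $2K$. A gate receives the value of its opening event, and its timers receive the value of its closing event. Wires receive $2K$.

Finally, restore conservation at each $v\ne s,t$ by adding at most $2\deg(v)$ *filler* arcs from $s$ or to $t$, with positive integer values at most $K$. The nodes $c_1,\dots,c_{J-1}$ are already balanced.

The resulting flow has $\Theta(N^{k+j})$ arcs. It is acyclic, as the following order shows: $s$, the source gates, the $\alpha_z$, block 1, $c_1$, block 2, …, block $J$, the $\beta_z$, the sink gates, $t$.

### 4.2 The Extracted Paths

Each closing event has a *closing path*. For a source gate, it consists of the wire from $s$, the gate and its timer. The sink case is symmetric. For mask gates, it passes through $c_0,\dots,c_J$ using the gates being closed and their timers.

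**LEMMA 6.** *If $F$ has no $\kappa$-clique, the first $2\ell$ greedy paths are exactly the closing paths. Otherwise, one of them uses a wire from a source gate to some $\alpha_z$.*

**PROOF.** We follow the events in order. At an event of value $\theta$, the induction hypothesis is that exactly the earlier closing paths have been extracted, and that no path is wider than $\theta$. This holds initially because no $s$–$t$ path consists only of wires.

Call an arc *wide* if its residual is at least $\theta$. The wide gates are exactly those already opened, including by the current event, whose closing paths have not been extracted. Only timers of the current event are wide. No filler is wide. All wires are wide, except the private wires used by earlier closing paths.

*Opening the masks.* No source gate or timer is wide, so there is no wide $s$–$t$ path.

*Opening the gates of $z$ in phase $p$.* A wide path must pass through $\alpha_z$, the three layers of one block $i$, and $\beta_z$. It exists exactly when some $M_{p,i}$ contains a triangle through $z$. If it exists, the next greedy path has this form. Fewer than $2\ell$ paths precede it, and we are done. Otherwise the induction continues.

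*Closing a source or sink gate.* The only newly wide arc is that gate's timer, so every wide path uses it. The only wide path through this timer is the closing path.

*Closing mask gates.* No source or sink gate is wide. A wide path must start with the timer into block 1. If it takes a wire after a gate being closed, it can reach only later layers of that block and the nodes $\beta_z$. None of these has a wide route to $t$. The path must therefore follow the timers through every block.

At each closing event, then, the closing path is the unique widest path, and its width is $\theta$. Extracting it exhausts its timers, leaves less than $K$ on its gates, and leaves no wide path. Since residuals are integers, the hypothesis holds at the next event. ∎

### 4.3 Degrees and Weights

To bound the degrees, replace each high-degree node by a tree merging its incoming arcs, followed by a tree splitting into its outgoing arcs. A tree arc carries the sum of the values of the arcs it serves, and arcs of value zero are omitted.

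Paths before and after this replacement correspond bijectively. The residual of a tree arc remains the sum of the residuals it serves, so widths are preserved throughout the decomposition. Subdividing arcs also preserves widths. Appendix A.2 shows how to make these choices.

**LEMMA 7.** *The trees and subdivisions can be chosen so that the graph is simple, has bounded degree and $\Theta(N^{k+j})$ nodes, and satisfies the hypothesis of Lemma 1 with $\gamma=1/k$. Every closing path has length $O(J\log n)$.*

**PROOF OF THEOREM 3.** Take the graph of Lemma 7 and the hierarchy of Lemma 1. Let $S$ consist of the tree replacing $s$, the endpoints of the source gates, and any nodes subdividing arcs between these. No arc enters $S$, so every $s$–$t$ path leaves it exactly once. The wires from source gates to the $\alpha_z$ leave $S$ with value $2K$. Every other arc leaving $S$ has value at most $2K-1$.

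Give the nodes distinct potentials in $\{1,\dots,n\}$ that decrease along arcs, and add $4K^2n$ to the potentials in $S$. Let the weight of each arc be its potential drop divided by its value. Conservation and Ohm's law hold, so our flow is a multiple of the unit electrical flow.

A path leaving $S$ on an arc of value $a$ has cost in $[4K^2n/a,\ 4K^2n/a+n)$. This cost is below $(2K+1)n$ exactly when $a=2K$. Closing paths leave $S$ on timers. By Lemma 6, the cheapest alternate therefore costs less than $(2K+1)n$ exactly when $F$ has a $\kappa$-clique.

Before scaling, all widths are integers between $1$ and $2K$, so $\Lambda=O(\log n)$. If there is no clique, then $H=O(\ell J\log n)=O(n\log n)$. All sets $M_{p,i}$ can be computed in $O(N^{\kappa-2})=O(n)$ time, and the rest of the construction takes $\widetilde O(n)$ time. ∎

## 5 CONCLUSION

On bounded-degree graphs with a $1/3$-hierarchy, and with an inverse polynomial cutoff, the alternates of Sinop et al. can be found in $\widetilde O(n\ell^{2/3})$ time. Under the combinatorial clique hypothesis, no combinatorial algorithm improves this exponent when preprocessing is counted.

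It remains open whether the term $H$ can be removed from Theorem 1(a) for $\gamma<1/3$. Our lower bound also leaves room for faster algorithms that use planarity, fast matrix multiplication, or more expensive preprocessing.

## A APPENDIX

### A.1 Proofs from Section 3

**PROOF OF LEMMA 1.** To split a piece $Q$, order its edges recursively: find a balanced separator, then list the edges of one side before those of the other. By a geometric sum, every prefix of this order shares $O(|Q|^\gamma)$ nodes with the rest of $Q$. The same holds for every cyclic interval.

Assign each node of $\partial Q$ to one incident edge of $Q$. Slide a cyclic interval of $\lfloor|Q|/2\rfloor$ edges around the order. The number of nodes assigned to the interval changes by at most two per step, and its average is within one of $|\partial Q|/2$. Some position therefore contains $|\partial Q|/2\pm O(1)$ assigned nodes.

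Take this interval and its complement as the children. Each has at most $|\partial Q|/2+O(|Q|^\gamma)$ boundary nodes. Unrolling over the ancestors of a piece $Q'$ gives
$$|\partial Q'|=O\Big(\sum_{d\ge1}2^{-d}(2^d|Q'|)^\gamma\Big)=O(|Q'|^\gamma).$$
Each of the $O(\log n)$ levels takes $\widetilde O(n)$ time. ∎

**PROOF OF LEMMA 2.** Choose one special node and fix its potential at zero. Every other node is eliminated at the smallest piece containing all its edges. For a piece $Q$, let $I$ be the set of nodes eliminated there, and let $B=\partial Q$.

Define a matrix $A$ on $I\cup B$, bottom-up. At a leaf, it is the Laplacian of the edge. At an internal piece, it is the sum of the matrices passed up by the children. Each piece passes up
$$A_{BB}-A_{BI}A_{II}^{-1}A_{IB}.$$
The inverse exists because $A_{II}$ is a Schur complement of a proper principal submatrix of $L$, and such submatrices are positive definite.

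Computing and storing $A_{II}^{-1}$ and $A_{IB}$ takes $O(|Q|^{3\gamma})$ time and $O(|Q|^{2\gamma})$ space. Depth $d$ has at most $2^d$ pieces, each of size $O(n/2^d)$. Summing gives the preprocessing bounds.

For a query, set $\delta=\chi_s-\chi_t$. Block Gaussian elimination first performs, bottom-up,
$$\delta_B\leftarrow\delta_B-A_{BI}A_{II}^{-1}\delta_I.$$
Only the pieces eliminating $s$ or $t$, and their ancestors, can have $\delta_I\ne0$. This pass therefore costs $O(n^{2\gamma})$. Back-substitution then computes, top-down,
$$\varphi_I=A_{II}^{-1}(\delta_I-A_{IB}\varphi_B),$$
where $\varphi_B$ is known from the ancestors.

When an edge is requested, evaluate this formula only at the pieces containing it that have not yet been evaluated. For $U$ edges, the total time is
$$O\Big(\sum_d\min(2^d,U)\,(n/2^d)^{2\gamma}\Big)=O(n^{2\gamma}U^{1-2\gamma}),$$
because the terms decrease geometrically on both sides of $2^d=U$. ∎

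### A.2 Proofs from Section 4

**PROOF OF LEMMA 7.** Put the source switches in group $0$, the switches of block $i$ in group $i$, and the sink switches in group $J+1$.

*The control graph.* An *item* of a switch is either one of its gates, with all arcs at that gate's endpoints, or a filler added to balance its entry or exit. An item has constant size. It attaches only to the switch's entry and exit, to $s,t$, and, in block $i$, to $c_{i-1},c_i$.

Build a tree $\mathcal T$ whose leaves are the items. Use a balanced binary tree for each switch, join the switches of each group by a balanced binary tree, and join the group roots by a path.

Each merging or splitting tree serves its items through a copy of the part of $\mathcal T$ that connects them to a root. For entries and exits other than $s,t$, use the switch's root. For the two trees of $c_i$ with $0<i<J$, use the roots of groups $i$ and $i+1$. For $s,t$, use the root of group $0$. Subdivide any parallel arcs once.

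Every node of $\mathcal T$ now corresponds to $O(1)$ graph nodes, and edges join nodes at the same or adjacent positions of $\mathcal T$. This *control graph* therefore has bounded treewidth. It contains all closing paths, and each has length $O(J\log n)$.

*Crossbars and links.* Each block has three sets of wires encoding the adjacency of $F$. Implement each as an $N\times N$ crossbar. Row $z$ is a path in the splitting tree of the corresponding tail. Column $z'$ is a path in the merging tree of the corresponding head. The wire, if present, joins the row to the column at their crossing.

Extend the splitting tree of each $\alpha_z$, and the merging tree of each $\beta_z$, by a path with one node per block. Attach the rows, columns and these paths to the rest of their trees. These attachments, the arcs of these paths, and the wires from the $\alpha_z$ make up $O(N)$ arcs per group. Call them *links*.

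Subdivide each link into $N^{k-1}$ edges and each crossbar arc into $N^{k-2}$ edges. The graph has bounded degree and $\Theta(JN^k)$ nodes.

*Separators.* Consecutive groups are joined by $O(N)$ edges. Deleting $O(N)$ nodes from a group leaves only crossbars, paths and part of the control graph. The whole graph therefore has treewidth $O(N)$. This handles subgraphs with $g\ge N^k$ edges.

If $g<N^k$, the subgraph contains at most
$$g/N^{k-1}\le g^{1/k}$$
complete links, and at most
$$g/N^{k-2}\le g^{2/k}$$
complete crossbar arcs. Incomplete ones contribute only pendant or isolated paths. Delete one interior node from each complete link. Apart from such paths, what remains lies in the control graph or in the crossbars.

Identifying the two nodes at each crossing makes the crossbars planar. A planar graph with $x$ nodes has a balanced separator of size $O(\sqrt x)$, computable in linear time [12]. Recursion gives a tree decomposition of width $O(\sqrt x)$. Apply this to the $O(g^{2/k})$ complete crossbar arcs, with their subdivisions suppressed. Undoing the identifications and subdivisions changes the width by at most a constant factor.

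The subgraph thus has treewidth $O(g^{1/k})$. The decompositions above can be constructed in $\widetilde O(g)$ time, and a centroid bag gives the required separator. ∎
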